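# A Penalty Method with a Penalty-Independent Linear Rate for Convex Composite Optimization over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a network of agents that jointly minimize a sum of private composite functions, each made of a smooth strongly convex part and an agent-specific nonsmooth part. Zhang, Liu, So, and Ling showed that their penalty ADMM (PAD) solves the penalized approximation of this problem linearly. However, its contraction factor, like those of accelerated methods, tends to one as the penalty parameter $\epsilon$ tends to zero. We propose a method, PACT, whose linear rate is independent of $\epsilon$, under the same assumptions and with the same local oracles. The nonsmooth parts affect the rate only through the size $b$ of the largest block in a coordinate partition on which they all separate. Thus $b$ never exceeds the dimension, and $b=1$ for weighted $\ell_1$ norms and box constraints. For the original problem, PACT yields exact linear convergence. After a logarithmic start-up, it reaches accuracy $\delta$ with $O(\sqrt\kappa\log\frac1\delta)$ gradients per agent and $O(Db\log(2b)\sqrt\kappa\log\frac1\delta)$ communication rounds, where $\kappa$ is the condition number and $D$ is the network diameter. A lower bound for all deterministic proximal algorithms shows that, for small $\epsilon$, the dependence on $b$ is optimal up to logarithmic factors.**

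***Index Terms*—Decentralized optimization, penalty method, composite optimization, linear convergence, oracle complexity**

## I. Introduction

We study the composite problem

$$\hat x^*=\arg\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big)\tag{1}$$

on a connected undirected network of $n\ge2$ agents. Agent $i$ can evaluate the gradient of the $L$-smooth, $\mu$-strongly convex function $f_i$ and the proximal mapping of the closed proper convex function $g_i$. It communicates only with its neighbors. The functions $g_i$ may all be different, as happens when the agents hold private constraints or regularizers.

Primal domain methods replace consensus by a quadratic penalty of weight $1/\epsilon$ [1]–[3], and high accuracy requires a small $\epsilon$. Zhang, Liu, So, and Ling [1] designed PAD for this regime. Their main result [1, Theorem 3] is linear convergence to the penalized solution, with a factor no smaller than $(1+\alpha^2\epsilon^2)/(1+\alpha\epsilon+\alpha^2\epsilon^2)$, where $\alpha$ is the dual step size. Accelerated proximal gradient and primal-dual methods [4]–[6] improve the dependence on $\kappa=L/\mu$. Their bounds still contain a term of order $(\mu\epsilon)^{-1/2}$ per digit of accuracy.

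Exact methods such as PG-EXTRA [7] and its recent acceleration [8] have sublinear guarantees for general $g_i$. Linear convergence is known for a common nonsmooth term [9], for piecewise linear-quadratic functions [10], under partial smoothness [11], and under calmness [12]. The last three results are local or involve regularity constants of the instance. Building on [13], Alghunaim *et al.* [9] proved that agent-specific nonsmooth terms rule out a uniform linear rate. Their hard instances couple a number of coordinates that grows with the accuracy.

Cutting-plane methods [14] have also been used in distributed settings [15], [16]. Run along a spanning tree, such a method solves finite-valued instances of (1) linearly. It uses order $p$ gradients and $Dp$ rounds per digit, however simple the $g_i$ are. Nested combinations of cutting planes and accelerated gradient steps appear in [17], [18], with products of logarithms in their complexities.

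In this paper, we remove $\epsilon$ from the linear rate. The proposed penalty accelerated method with cutting-plane tracking (PACT) contracts by a factor that depends only on $\kappa$ and the network, and the number of oracle calls and rounds per iteration is bounded independently of $\epsilon$ (Theorem 1). This holds for every instance covered by [1, Theorem 3]. It leads to global exact linear convergence for (1) without any error bound condition (Theorem 2). To our knowledge, a rate independent of both the dimension and the particular $g_i$ is new even for $b=1$. Finally, a lower bound in fixed dimension determines the best rate for two agents and $\kappa=1$, as a function of $b$ and $\epsilon$, up to logarithmic factors (Theorem 3). Table I compares the guarantees.

**TABLE I.** Rounds needed to come within $\delta$ of the solution. Start-up costs are omitted, $\lambda_{\max}(I-W)$ is of order one, and $\chi$ is the network condition number.

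| Algorithm | Problem | Nonsmooth parts | Rounds |
|---|---|---|---|
| PAD [1], best tuning | penalized | arbitrary | $O\big((\kappa^2+(\mu\epsilon)^{-1/2})\log\frac1\delta\big)$ |
| Accelerated methods [4], [6] | penalized | arbitrary | $O\big((\sqrt\kappa+(\mu\epsilon)^{-1/2})\log\frac1\delta\big)$ |
| **PACT** | penalized | arbitrary | $O\big(Db\log(2b)\sqrt{\max\{\kappa,\chi\}}\log\frac1\delta\big)$ |
| PUDA [9] | original | common | linear rate |
| Proximal-Tracking [12] | original | calmness condition | linear, instance-dependent rate |
| Accelerated primal-dual [5] | original | arbitrary | $O(1/\delta)$ |
| Cutting planes [14] on a tree | original | finite-valued | $O(Dp\log\frac1\delta)$ |
| **PACT** | original | arbitrary | $O\big(Db\log(2b)\sqrt\kappa\log\frac1\delta\big)$ |

### A. Paper Organization

Section II formulates the penalized problem, develops PACT, and relates it to existing methods. Section III states the convergence results and the lower bound. Section IV gives examples and Section V concludes. The proofs are in the Appendix.

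### B. Notations

A bold letter $\mathbf x$ denotes a matrix with rows $x_1^T,\dots,x_n^T$, and $\bar x=\frac1n\sum_ix_i$. We write $f(\mathbf x)=\sum_if_i(x_i)$, $g(\mathbf x)=\sum_ig_i(x_i)$, $J=\frac1n\mathbf 1\mathbf 1^T$, and $\hat{\mathbf x}^*=\mathbf 1(\hat x^*)^T$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\mathbf x\|_G^2=\operatorname{trace}(\mathbf x^TG\mathbf x)$. The point $\operatorname{prox}_{cg_i}(z)$ minimizes $g_i+\frac1{2c}\|\cdot-z\|^2$.

For a nondegenerate simplex $\Delta\subset\mathbb R^d$ with barycentric coordinates $\xi_0,\dots,\xi_d$, define

$$\Delta[\Lambda]\triangleq\{w:|\xi_\nu(w)|\le\Lambda\text{ for all }\nu\}.$$

In one *round*, each agent may send one vector in $\mathbb R^p$ to each neighbor. Summing up a fixed breadth-first spanning tree and broadcasting back gives all agents an exact average in at most $2D$ rounds. Arithmetic is exact. In the theorems, $O(\cdot)$ hides only absolute constants.

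## II. Penalty Accelerated Method with Cutting-Plane Tracking

We work under the hypotheses of [1, Theorem 3].

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, and each $g_i$ is closed, proper, and convex.*

**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex with $\mu>0$.*

**Assumption 3.** *The matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries are supported on the edges, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.*

Let $\lambda_{\max}$ and $\lambda_+$ be the largest and smallest nonzero eigenvalues of $I-W$, and let $\chi=\lambda_{\max}/\lambda_+$.

Fix a partition of the coordinates into $m$ blocks of size at most $b$, known to the agents, such that every $g_i$ is a sum of functions of the individual blocks. This is no restriction, since $m=1$ and $b=p$ is always admissible. The smooth parts need not be separable.

### A. Penalized Approximation Formulation

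The penalized problem is

$$\mathbf x^*=\arg\min_{\mathbf x}\ \Phi(\mathbf x)\triangleq F(\mathbf x)+g(\mathbf x),\qquad F(\mathbf x)\triangleq f(\mathbf x)+\frac1{2\epsilon}\|\mathbf x\|_{I-W}^2.\tag{2}$$

Write $\Phi^*=\Phi(\mathbf x^*)$ and set

$$H\triangleq LI+\frac{\lambda_{\max}}\epsilon(I-J),\qquad\theta\triangleq\frac1{2\sqrt{\max\{\kappa,\chi\}}}.$$

Since $\lambda_+(I-J)\preceq I-W\preceq\lambda_{\max}(I-J)$, the function $F$ is $1$-smooth and $4\theta^2$-strongly convex in the norm $\|\cdot\|_H$, for every $\epsilon$. The difficulty is to take proximal steps in this norm at a cost that does not grow as $\epsilon\to0$.

The method starts from a point $\mathbf x^0\in\operatorname{dom}g$ and a bound $E\ge\Phi(\mathbf x^0)-\Phi^*$. A computable choice is

$$x_i^0=\operatorname{prox}_{g_i/L}(0),\quad\mathbf s^0=\nabla f(\mathbf x^0)-L\mathbf x^0,\quad E=\frac{\|\mathbf s^0\|^2}{2\mu}+\frac{\|\mathbf x^0\|_{I-W}^2}{2\epsilon}.\tag{3}$$

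It is valid because $\mathbf s^0\in\partial(f+g)(\mathbf x^0)$ and $\Phi^*\ge\min(f+g)$. We assume $E>0$, since otherwise $\mathbf x^0$ is optimal.

### B. Algorithm Development

**Update of $\mathbf x$.** Let $M\triangleq4\theta H=aI+\beta(I-J)$, where $a=4\theta L$ and $\beta=4\theta\lambda_{\max}/\epsilon$. Starting from $\mathbf z^0=\mathbf x^0$, we iterate

$$\mathbf y^k=(1-\theta)\mathbf x^k+\theta\mathbf z^k,\qquad\mathbf h^k=M\big((1-\theta)\mathbf z^k+\theta\mathbf y^k\big)-\nabla F(\mathbf y^k),\tag{4}$$

$$\mathbf x^{k+1}=(1-\theta)\mathbf x^k+\theta\mathbf z^{k+1}.\tag{5}$$

Here $\mathbf z^{k+1}$ is an approximate minimizer of

$$P_k(\mathbf z)\triangleq g(\mathbf z)+\tfrac12\|\mathbf z\|_M^2-\langle\mathbf h^k,\mathbf z\rangle.$$

**Update of $\mathbf z$.** The function $P_k$ separates over the blocks. When discussing one block, of size $d\le b$, we restrict all functions and matrices to it without changing notation. Define on $\mathbb R^d$

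$$\gamma_k(u)\triangleq\min_{\mathbf z}\Big\{P_k(\mathbf z)+\frac{n\beta}2\|\bar z-u\|^2\Big\}-\min P_k.$$

Lemma 1 below shows that

$$\nabla\gamma_k(u)=n\beta\big(u-\bar v(u)\big),\qquad v_i(u)\triangleq\operatorname{prox}_{g_i/(a+\beta)}\Big(\frac{h_i^k+\beta u}{a+\beta}\Big).\tag{6}$$

We call an evaluation of (6) a *query*. One proximal call per agent and one average answer a query in every block simultaneously. The point $\mathbf z^{k+1}$ will be a convex combination of the matrices $\mathbf v(u)$.

The condition number of $\gamma_k$ can be as large as $\Upsilon\triangleq1+\lambda_{\max}/(L\epsilon)$. Applying a cutting-plane method from scratch would therefore leave a factor $\log\Upsilon$ in the rate. Instead, we carry the shapes of the sublevel sets from one iteration to the next.

Let $\gamma$ be convex with $\min\gamma=0$, and let $\Lambda\ge1$ and $T>0$. A nondegenerate simplex $\Delta$ is a *$(\Lambda,T)$-frame* for $\gamma$ if

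$$\gamma\le\Lambda T\text{ on }\Delta\qquad\text{and}\qquad\{\gamma\le T\}\subseteq\Delta[\Lambda].$$

Algorithm 1 turns a loose frame into a tight one. The constants used below are

$$\eta=\frac1{40b},\qquad\Lambda_*=80b^2,\qquad\Lambda_1=4000\Lambda_*^2,\qquad\sigma=\frac1{208}.$$

> **Algorithm 1** REFIT$(\gamma,\Delta,\Lambda,T)$
>
> 1. Set $K\leftarrow\Delta[\Lambda_*^3\Lambda]$.
> 2. Compute the largest-volume ellipsoid $o+\mathcal E$ in $K$, where $\mathcal E=-\mathcal E$.
> 3. If no query has been accepted, set $u\leftarrow o$. Otherwise, find $u\in o+\eta\mathcal E$ and $\nu$ with $|\xi_\nu(u)|\ge2$ in the coordinates of the current $\Delta$. If there are none, go to Step 6.
> 4. Query $s=\nabla\gamma(u)$. If $\eta\max_{e\in\mathcal E}\langle s,e\rangle\ge T$, *cut* by setting $K\leftarrow K\cap\{w:\langle s,w-u\rangle\le T\}$, and go to Step 2.
> 5. Otherwise, *accept* the query. At the first acceptance, set $\Delta\leftarrow u+(\Delta-u)/\Lambda$. At later ones, replace vertex $\nu$ by $u$. Go to Step 2.
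> 6. Let $(u_t,s_t)$ list all queries. Return $\Delta$ and convex weights $\omega_t$ that minimize $\sum_t\omega_t\langle s_t,u_t\rangle$ subject to $\sum_t\omega_ts_t=0$.

**Update of the frames.** A block may move slowly for many iterations and then jump. Since the blocks share the communication rounds, each needs a worst-case bound on its queries in every iteration. We therefore store frames at many scales, and refresh them according to the carries of a binary counter.

Put $R=\sqrt{40E/\theta}$. The *scales* are $R,R/2,R/4,\dots$, and scale $\varrho$ has the level $T(\varrho)\triangleq\sigma\varrho^2/\Lambda_*$. Each block keeps its own current scale $\rho_k$, counter $\Sigma_k$, and simplices $\Delta(\varrho)$. Its initial simplex $\Delta^{\rm init}$ has the vertex $\bar x^0$ and the $d$ points obtained by increasing one coordinate of $\bar x^0$ by $R/\sqrt{n\beta}$.

> **Algorithm 2** PACT
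>
> **Require:** $\mathbf x^0$ and $E$. Set $k_0=1+\lceil\log_4m\rceil$, compute $\mathbf h^0$ by (4), and let $\mathbf h^k=\mathbf h^0$ for $k<0$. In each block, set $\rho_{-k_0}=R$, $\Sigma_{-k_0}=0$, and $\Delta(R)\leftarrow\text{REFIT}(\gamma_0,\Delta^{\rm init},\Lambda_1\sqrt\Upsilon,T(R))$.
>
> **For** $k=1-k_0,\,2-k_0,\dots$, with Steps 2–4 run in all blocks in parallel:
>
> 1. If $k\ge1$, compute $\mathbf y^k$ and $\mathbf h^k$ by (4).
> 2. Compute $r_k=\|\mathbf h^k-\mathbf h^{k-1}\|_{M^{-1}}$. Let $\rho_k$ be the smallest scale that is at least $\max\{r_k,\rho_{k-1}/2\}$. Set $\Sigma_k=\Sigma_{k-1}+\rho_k$.
> 3. If $\rho_k<\rho_{k-1}$, copy $\Delta(\rho_k)\leftarrow\Delta(\rho_{k-1})$.
> 4. Set $\Delta(\varrho)\leftarrow\text{REFIT}(\gamma_k,\Delta(\varrho),\Lambda_1,T(\varrho))$ for $\varrho=\rho_k$, and for every scale $\varrho>\rho_k$ that has an odd multiple in $(\Sigma_{k-1},\Sigma_k]$.
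> 5. If $k\ge0$, set $\mathbf z^{k+1}=\sum_t\omega_t\mathbf v(u_t)$ in each block, using the call at scale $\rho_k$. Update $\mathbf x^{k+1}$ by (5).

Each agent stores its own rows. The frames depend only on network averages, so all agents keep identical copies by using a common tie-breaking rule. Step 1 needs one multiplication by $W$ and one average. Since $M^{-1}=\frac1{a+\beta}(I+\frac\beta aJ)$, Step 2 needs two averages for all blocks together.

### C. Connection between PACT and Existing Methods

A change of algorithm is necessary, even for $p=1$. Run PAD with primal and dual steps $c$ and $\alpha$, which satisfy $\alpha c\lambda_{\max}<1$ in [1], on $f_i=\frac\mu2x^2$ and $g_i=\frac A2x^2$. The iteration is linear. For $A=0$, it has the eigenvalue $1-c\mu$ in the consensus direction. As $A\to\infty$, an eigenvalue in each nonconsensual direction tends to $1/(1+\alpha\epsilon)$. The worst-case factor of PAD is therefore at least $1-\sqrt{\mu\epsilon/\lambda_{\max}}$.

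Several ingredients of PACT are known.

- The outer iteration is an accelerated scheme of Auslender–Teboulle type [19]. Its error criterion is of the kind studied in [20], and warm starts of inner solvers are central to [21].
- Reducing a low-rank change of metric to a low-dimensional problem follows the proximal calculus of [22].
- REFIT combines inscribed ellipsoids [23], shallow cuts [14], Lenstra's simplex enlargement [24], and accuracy certificates [25].
- The counter is a standard scheduling device for data structures.

The new steps are the tracking of sublevel sets across scales and the coupling of those scales to the decrease of the outer Lyapunov function. Together they make the query cost of an iteration independent of $\epsilon$, $\kappa$, $m$, and the target accuracy.

## III. Convergence Analysis of PACT

### A. Cost and Accuracy of the Subproblems

The three lemmas in this subsection concern a single block. The first relates $\gamma_k$ to $P_k$.

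**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(a) The function $\gamma_k$ is $n\beta$-smooth and $(n\beta/\Upsilon)$-strongly convex, has minimum zero, and satisfies (6).*

*(b) For all $k$ and $t$, we have $\gamma_k\le2\gamma_t+\|\mathbf h^k-\mathbf h^t\|_{M^{-1}}^2$.*

*(c) Let $s_t=\nabla\gamma_k(u_t)$, and let convex weights satisfy $\sum_t\omega_ts_t=0$. Then $\mathbf z^+=\sum_t\omega_t\mathbf v(u_t)$ satisfies, for all $\mathbf x$,*

$$P_k(\mathbf z^+)+\tfrac12\|\mathbf x-\mathbf z^+\|_M^2\le P_k(\mathbf x)+\sum_t\omega_t\langle s_t,u_t\rangle.\tag{7}$$

*Proof.* See Appendix A. □

**Lemma 2.** *Let $\gamma:\mathbb R^d\to\mathbb R$ be convex and differentiable with $\min\gamma=0$, where $d\le b$. Given a $(\Lambda,T)$-frame, REFIT stops after at most $24b\ln(\Lambda_*^2\Lambda)$ queries. It returns a $(\Lambda_*,T)$-frame and convex weights with*

$$\sum_t\omega_ts_t=0,\qquad\sum_t\omega_t\langle s_t,u_t\rangle\le\Lambda_*T.\tag{8}$$

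*Proof.* See Appendix B. □

The next lemma shows that the stored frames never become too loose.

**Lemma 3.** *Suppose that $\Delta^{\rm init}$ is a $(\Lambda_1\sqrt\Upsilon,T(R))$-frame for $\gamma_0$ and that $r_t\le R$ for all $t\le k$. Then iteration $k$ calls REFIT at most twice, and each call at scale $\varrho$ receives a $(\Lambda_1,T(\varrho))$-frame for $\gamma_k$.*

*Proof.* See Appendix C. □

### B. Linear Convergence Rate Independent of the Penalty Parameter

**Theorem 1.** *Under Assumptions 1–3, PACT is well defined for every $\epsilon>0$, and for all $k\ge0$,*

$$\frac\mu2\|\mathbf x^k-\mathbf x^*\|^2\le\Phi(\mathbf x^k)-\Phi^*\le3E\left(1-\frac1{2\sqrt{\max\{\kappa,\chi\}}}\right)^k.\tag{9}$$

*Let $N\triangleq b(1240+384\ln b)$. Each iteration uses one gradient and at most $N$ proximal calls per agent, and at most $2D(N+4)$ rounds. The start-up before iteration $0$ uses $O\big(b\log(2b)\log(2m)+b\log\Upsilon\big)$ proximal calls per agent and $O(D)$ times as many rounds.*

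*Proof.* See Appendix D. □

The penalty parameter enters only through the start-up and the initial bound $E$. With the choice (3), both contribute additive terms of order $\log(1/\epsilon)$ to the complexity. Hence, for a fixed problem and network, the number of rounds per additional digit stays bounded as $\epsilon\to0$. In the bounds of [1] and [4]–[6], it grows at least like $\epsilon^{-1/2}$.

### C. Exact Linear Convergence to $\hat{\mathbf x}^*$

To pass from (2) to (1), we require a Lagrange multiplier.

**Assumption 4.** *Problem (1) is feasible, and some $\mathbf s^*\in\partial(f+g)(\hat{\mathbf x}^*)$ satisfies $J\mathbf s^*=0$.*

This holds for finite-valued $g_i$, as in [1, Theorem 4]. It also holds if the relative interiors of the domains intersect, or if the $g_i$ are polyhedral and (1) is feasible.

Since averages are available, we may use $J$ in place of $W$ in (2). Theorem 1 then holds with $\lambda_{\max}=\chi=1$.

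**Theorem 2.** *Under Assumptions 1, 2, and 4, let $\delta\in(0,\frac12]$. Run PACT with $W=J$, $\epsilon=\delta^2/\mu$, and the initialization (3). After $k=\lceil8\sqrt\kappa\ln(1/\delta)\rceil$ iterations,*

$$\|\mathbf x^k-\hat{\mathbf x}^*\|\le C_0\delta,\qquad C_0\triangleq2\|\mathbf x^0\|+\frac{2\|\mathbf s^0\|+\|\mathbf s^*\|}\mu.\tag{10}$$

*Including the start-up, each agent uses $O(\sqrt\kappa\log\frac1\delta)$ gradients and*

$$O\Big(b\log(2b)\big(\sqrt\kappa\log\tfrac1\delta+\log m\big)\Big)$$

*proximal calls. The number of rounds is $O(D)$ times the latter bound.*

*Moreover, perform such runs successively with $\delta_\ell=(2m)^{-2^\ell}$ for $\ell=0,1,\dots$. Once the first run is complete, the latest output after $t$ rounds is within distance*

$$C_0\exp\Big(-\frac{c\,t}{Db\log(2b)\sqrt\kappa}\Big)\tag{11}$$

*of $\hat{\mathbf x}^*$, where $c>0$ is an absolute constant.*

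*Proof.* See Appendix E. □

For bounded $b$, the cost per digit is $O(\sqrt\kappa)$ gradients and $O(D\sqrt\kappa)$ rounds. On path graphs, these are the orders that span-based methods need even when $g=0$ [26]. For $b=p$, Theorem 2 does not improve the round count of cutting planes on a tree, although its gradient count remains independent of $p$.

There is no conflict with [9], because $b$ is unbounded over the instances used there. We now quantify the role of $b$.

### D. Lower Bound on the Linear Rate

Consider deterministic algorithms that access the $g_i$ through calls returning $\operatorname{prox}_{cg_i}(z)$ and the value of $g_i$ at that point. The algorithm chooses $i$, $c>0$, and $z$ freely. Communication and other computation are unrestricted. For $\epsilon=0$, we read the penalty in (2) as the consensus constraint.

**Theorem 3.** *Let $n=2$, $W=J$, $p=b$, $f_1=f_2=\frac\mu2\|\cdot\|^2$, and $\epsilon\ge0$. Suppose that*

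$$q\triangleq\big\lfloor\min\{b/3,\ (32\mu\epsilon)^{-1/2}\}\big\rfloor\ge3.$$

*For every such algorithm, there are convex $g_1,g_2:\mathbb R^b\to\mathbb R$ with $\|\mathbf x^*\|\le1$ such that its estimate $\mathbf x^k$ after $k$ calls satisfies*

$$\|\mathbf x^k-\mathbf x^*\|\ge(17q)^{-4-4k/(q-2)}\qquad\text{for all }k\ge0.\tag{12}$$

*Proof.* See Appendix F. □

The proof places the alternating chain of [13] inside a nested construction in the style of [14]. Unlike the bounds in [9], [13], the estimate (12) holds for all $k$ in a fixed dimension.

Thus $\Omega(q/\log q)$ calls per digit are necessary in this setting. The better of PACT and the accelerated proximal gradient method [4] needs $O(q\log q)$. Up to logarithmic factors, the optimal cost per digit grows like $(\mu\epsilon)^{-1/2}$ until it reaches $b$, and then stops growing.

## IV. Examples

We specialize the guarantees to the two problem classes tested in [1]. No numerical experiments are reported.

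### A. Decentralized Sparse Logistic Regression

Let $f_i$ be a ridge-regularized logistic loss. Let $g_i$ be an agent-specific weighted $\ell_1$ norm plus the indicator of an agent-specific box, where the boxes intersect. Then $b=1$ and Assumption 4 holds. Theorem 2 gives $O(D\sqrt\kappa)$ rounds per digit, regardless of the dimension, the weights, the boxes, or any degeneracy of the solution. For group penalties on common disjoint groups, $b$ is the largest group size.

### B. Decentralized Quadratic Programming

Let $f_i$ be a strongly convex quadratic and $g_i$ the indicator of a private half-space, and assume feasibility. Taking $b=p$ gives $O(Dp\log(2p)\sqrt\kappa)$ rounds per digit. Nearly dependent constraints may enlarge $C_0$, but no Hoffman constant enters the rate.

## V. Conclusion

We showed that the penalized decentralized composite problem can be solved at a linear rate independent of the penalty parameter, under the assumptions used for PAD. This gives exact linear convergence with agent-specific nonsmooth terms, and the dependence on their block size is optimal up to logarithmic factors.

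These are oracle and communication bounds. PACT uses exact averaging and solves inscribed-ellipsoid problems in dimension $b$, and its constants are large. We do not claim that the product of the factors $D$, $b$, and $\sqrt{\max\{\kappa,\chi\}}$ is jointly optimal.

## Appendix

### A. Proof of Lemma 1

*Proof.* (a) We have

$$\|\mathbf z\|_M^2+n\beta\|\bar z-u\|^2=\sum_i\big(a\|z_i\|^2+\beta\|z_i-u\|^2\big).$$

Up to a constant, $\gamma_k$ is therefore the sum of the Moreau envelopes

$$u\mapsto\min_z\Big\{g_i(z)+\frac a2\|z\|^2-\langle h_i^k,z\rangle+\frac\beta2\|z-u\|^2\Big\}.$$

The minimum is attained at $v_i(u)$. Each envelope is $\beta$-smooth and $\frac{a\beta}{a+\beta}$-strongly convex, with gradient $\beta(u-v_i(u))$. Note that $(a+\beta)/a=\Upsilon$. Finally, $\gamma_k\ge0$, with equality at the average row of the minimizer of $P_k$.

(b) Let $\mathbf z'$ and $\mathbf z''$ minimize $P_t$ and $P_k$, respectively, and put $r=\|\mathbf h^k-\mathbf h^t\|_{M^{-1}}$. The function $P_t$ is $1$-strongly convex in $\|\cdot\|_M$. Hence, for $\mathbf z\in\operatorname{dom}g$,

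$$\begin{aligned}P_k(\mathbf z)-P_k(\mathbf z'')&\le P_t(\mathbf z)-P_t(\mathbf z')-\tfrac12\|\mathbf z''-\mathbf z'\|_M^2+r\|\mathbf z-\mathbf z'\|_M+r\|\mathbf z''-\mathbf z'\|_M\\&\le P_t(\mathbf z)-P_t(\mathbf z')+\tfrac12\|\mathbf z-\mathbf z'\|_M^2+r^2\\&\le2\big(P_t(\mathbf z)-P_t(\mathbf z')\big)+r^2.\end{aligned}$$

Add $\frac{n\beta}2\|\bar z-u\|^2$ on the left and twice this amount on the right. Minimizing over $\mathbf z$ proves (b).

(c) Let $\mathbf v=\mathbf v(u)$ and $s=n\beta(u-\bar v)$. The proximal optimality condition is $h_i^k+\beta u-(a+\beta)v_i\in\partial g_i(v_i)$. Thus $P_k$ has a subgradient at $\mathbf v$ whose rows all equal $\beta(u-\bar v)$. Strong convexity and $\langle s,u-\bar v\rangle\ge0$ give

$$P_k(\mathbf x)\ge P_k(\mathbf v)+\langle s,\bar x-u\rangle+\tfrac12\|\mathbf x-\mathbf v\|_M^2.$$

Average these inequalities over $u=u_t$ with the weights $\omega_t$. The terms $\langle s_t,\bar x\rangle$ cancel, and Jensen's inequality yields (7). □

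### B. Proof of Lemma 2

For a convex body $K\subset\mathbb R^d$, let $o+\mathcal E$ be its largest inscribed ellipsoid and $\mathcal V(K)$ the volume of that ellipsoid. We use two published facts.

- *John's theorem* [27]: $K\subseteq o+d\mathcal E$.
- *Khachiyan's inequality* [23]: if the boundary of a half-space $\mathcal H$ passes through $o$, then $\mathcal V(K\cap\mathcal H)\le0.85\,\mathcal V(K)$.

*Proof.* Let $u^*$ minimize $\gamma$. If $\Gamma\ge1$ and $\gamma(w)\le\Gamma T$, then $w'=u^*+(w-u^*)/\Gamma$ lies in $\{\gamma\le T\}$, and $w=\Gamma w'-(\Gamma-1)u^*$. Hence every $(\Lambda,T)$-frame $\Delta$ satisfies

$$\{\gamma\le\Gamma T\}\subseteq\Delta[2\Gamma\Lambda].\tag{13}$$

Let $\Delta_0$ and $K_0$ be the initial simplex and polytope.

*Invariants.* If $\gamma(w)\le T$, then $\langle s,w-u\rangle\le\gamma(w)-\gamma(u)\le T$ for every query. So throughout the procedure,

$$K\supseteq\{\gamma\le T\}\supseteq u^*+(\Delta_0-u^*)/\Lambda.\tag{14}$$

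Write $|s|_{\mathcal E}=\max_{e\in\mathcal E}\langle s,e\rangle$. For an accepted query, John's theorem gives

$$\langle s,u-w\rangle\le(\eta+d)|s|_{\mathcal E}\le41b^2T\qquad\text{for all }w\in K.\tag{15}$$

Taking $w=u^*$ shows that $\gamma(u)\le41b^2T$. By convexity, $\gamma\le42b^2T\le\Lambda_*T$ on $\Delta$ from the first acceptance onward.

*Number of queries.* At a cut, choose $e\in\mathcal E$ with $\langle s,e\rangle=|s|_{\mathcal E}$. Put $o'=o+2\eta e$ and $K'=o'+(1+2\eta)(K-o)$. Since $-e\in K-o$ and $K$ is convex, $K\subseteq K'$. The largest ellipsoid in $K'$ is centered at $o'$.

Every point $w$ that survives the cut satisfies $\langle s,w-o\rangle\le T+\eta|s|_{\mathcal E}\le2\eta|s|_{\mathcal E}$, that is, $\langle s,w-o'\rangle\le0$. By Khachiyan's inequality for $K'$, the cut multiplies $\mathcal V(K)$ by at most

$$0.85(1+2\eta)^d\le0.85\exp(0.05)<0.9.$$

The polytope $K_0$ lies in $\{w:\xi_\nu(w)\ge-\Lambda_*^3\Lambda\text{ for all }\nu\}$, with coordinates taken in $\Delta_0$. This set is a homothetic copy of $\Delta_0$ with ratio $1+(d+1)\Lambda_*^3\Lambda\le\Lambda_*^4\Lambda$. Put $\Theta=\Lambda_*^4\Lambda^2$. By (14), there are at most $d\ln\Theta/\ln(10/9)$ cuts.

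All simplices lie in $K_0$. The first acceptance produces one of volume $\Lambda^{-d}\operatorname{vol}\Delta_0$, and each later acceptance multiplies the volume by $|\xi_\nu(u)|\ge2$. So there are at most $1+d\ln\Theta/\ln2$ acceptances. The total number of queries is at most $12b\ln\Theta=24b\ln(\Lambda_*^2\Lambda)$.

*The frame.* At termination, $|\xi_\nu|<2$ on $o+\eta\mathcal E$ for all $\nu$. Since $\xi_\nu$ is affine and $\mathcal E$ is symmetric, $|\xi_\nu|\le2d/\eta\le\Lambda_*$ on $o+d\mathcal E$. Thus $\{\gamma\le T\}\subseteq K\subseteq\Delta[\Lambda_*]$, and $\Delta$ is a $(\Lambda_*,T)$-frame.

*The weights.* By (13), the vertices of the final $\Delta$ lie in $\Delta_0[2\Lambda_*\Lambda]$. Hence

$$K\subseteq\Delta[\Lambda_*]\subseteq\Delta_0[2(d+1)\Lambda_*^2\Lambda]\subset\operatorname{int}K_0.$$

It follows that the cuts alone define $K$. Indeed, if a point outside $K_0$ satisfied all cuts, then the segment joining it to $u^*$ would contain a point of $K$ on the boundary of $K_0$.

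Every $w\notin K$ therefore violates a cut, and every $w\in K$ satisfies (15) for an accepted query. Consequently,

$$\inf_{w\in\mathbb R^d}\max_t\langle s_t,w-u_t\rangle\ge-\Lambda_*T.$$

Linear programming duality gives convex weights satisfying (8). □

### C. Proof of Lemma 3

*Proof.* The interval $(\Sigma_{k-1},\Sigma_k]$ contains exactly one multiple of $\rho_k$. Every multiple of a larger scale is a multiple of $\rho_k$, and a positive number is an odd multiple of at most one scale. So Step 4 makes at most two calls.

We prove the following invariant by induction. After iteration $k$, for every scale $\varrho\ge\rho_k$, let $t$ be the time at which $\Delta(\varrho)$ was last refitted. Then $\Delta(\varrho)$ is a $(\Lambda_*,T(\varrho))$-frame for $\gamma_t$, and $(\Sigma_t,\Sigma_k]$ contains no odd multiple of $\varrho$. Lemma 2 gives the invariant at $k=-k_0$.

Consider a call at scale $\varrho$ in iteration $k$, and write $T=T(\varrho)$. Its input $\Delta$ is a $(\Lambda_*,T')$-frame for some $\gamma_t$, in one of two ways.

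- If $\varrho\ge\rho_{k-1}$, then $T'=T$ and $\Sigma_{k-1}-\Sigma_t<2\varrho$.
- Otherwise, $\varrho=\rho_k=\rho_{k-1}/2$ and the input was copied. Then $T'=4T$ and $t=k-1$.

Since $r_l\le\rho_l$ for all $l\le k$, both cases give $\|\mathbf h^k-\mathbf h^t\|_{M^{-1}}\le\Sigma_k-\Sigma_t\le3\varrho$. As $9\varrho^2=1872\Lambda_*T$, Lemma 1(b) yields

$$\gamma_k\le2\gamma_t+1872\Lambda_*T,\qquad\gamma_t\le2\gamma_k+1872\Lambda_*T.$$

Thus $\gamma_k\le1880\Lambda_*T$ on $\Delta$. By (13),

$$\{\gamma_k\le T\}\subseteq\{\gamma_t\le1880\Lambda_*T'\}\subseteq\Delta[3760\Lambda_*^2].$$

The input is therefore a $(\Lambda_1,T)$-frame for $\gamma_k$, and Lemma 2 restores the invariant at this scale.

A scale $\varrho>\rho_k$ that is not refitted satisfies $\varrho\ge2\rho_k\ge\rho_{k-1}$ and has no odd multiple in $(\Sigma_{k-1},\Sigma_k]$. It inherits the invariant. □

### D. Proof of Theorem 1

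*Proof.* Here $P_k$ refers to all blocks together, and $r_{j,k}$ and $\rho_{j,k}$ refer to block $j$. Put $\hat F=F-2\theta^2\|\cdot\|_H^2$ and $\hat g=g+2\theta^2\|\cdot\|_H^2$. Then $\hat F$ is convex and $1$-smooth in $\|\cdot\|_H$. Let $l_k$ be its linearization at $\mathbf y^k$. After adding a constant to $P_k$, we have

$$P_k(\mathbf z)=\hat g(\mathbf z)+l_k(\mathbf z)+2\theta(1-\theta)\|\mathbf z-\mathbf z^k\|_H^2.\tag{16}$$

Define

$$\begin{aligned}A_k&=\|\nabla\hat F(\mathbf x^k)-\nabla\hat F(\mathbf y^k)\|_{H^{-1}},&B_k&=\theta\|\mathbf z^k-\mathbf z^{k-1}\|_H,\quad B_0=0,\\V_k&=\Phi(\mathbf x^k)-\Phi^*+2\theta^2\|\mathbf z^k-\mathbf x^*\|_H^2,\quad&S_k&=\theta\textstyle\sum_j\rho_{j,k}^2.\end{aligned}$$

*A descent inequality.* Convexity and smoothness give $l_k(\mathbf x^k)\le\hat F(\mathbf x^k)-\frac12A_k^2$ and $\hat F\le l_k+\frac12\|\cdot-\mathbf y^k\|_H^2$. Combine these with the convexity of $\hat g$, (16), and $\theta\le\frac12$. For every $\mathbf z\in\operatorname{dom}g$, we obtain

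$$\Phi\big((1-\theta)\mathbf x^k+\theta\mathbf z\big)\le(1-\theta)\Phi(\mathbf x^k)+\theta P_k(\mathbf z)-\frac{A_k^2}4-\frac{\theta^2}2\|\mathbf z-\mathbf z^k\|_H^2.\tag{17}$$

*The initial frames.* Since $P_0(\mathbf x^0)=\Phi(\mathbf x^0)$, inequality (17) with $k=0$ gives $P_0(\mathbf x^0)-\min P_0\le E/\theta$. Hence $\gamma_0(\bar x^0)\le R^2$ in every block. As $\gamma_0$ is nonnegative and $n\beta$-smooth, every $w\in\Delta^{\rm init}$ satisfies

$$\gamma_0(w)\le2\gamma_0(\bar x^0)+n\beta\|w-\bar x^0\|^2\le3R^2=624\Lambda_*T(R).$$

By strong convexity, every $w$ with $\gamma_0(w)\le R^2$ lies within $\sqrt{8\Upsilon}\,R/\sqrt{n\beta}$ of $\bar x^0$. Its barycentric coordinates are thus at most $1+\sqrt{8b\Upsilon}$ in absolute value. Since $T(R)\le R^2$, the simplex $\Delta^{\rm init}$ is a $(\Lambda_1\sqrt\Upsilon,T(R))$-frame.

We have $r_{j,k}=0$ for $k\le0$. So the start-up is well defined by Lemma 3, and each of its iterations halves every current scale. Therefore $S_{-1}=\theta mR^24^{1-k_0}\le40E$.

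*Movement of the subproblems.* For $k\ge1$, we have $\|\mathbf x^k-\mathbf y^{k-1}\|_H=B_k$ and

$$\mathbf h^k-\mathbf h^{k-1}=4\theta(1-\theta)H(\mathbf z^k-\mathbf z^{k-1})-\big(\nabla\hat F(\mathbf y^k)-\nabla\hat F(\mathbf y^{k-1})\big).$$

Inserting $\nabla\hat F(\mathbf x^k)$ gives $\|\mathbf h^k-\mathbf h^{k-1}\|_{H^{-1}}\le A_k+5B_k$. Consequently,

$$\theta\sum_jr_{j,k}^2=\tfrac14\|\mathbf h^k-\mathbf h^{k-1}\|_{H^{-1}}^2\le\tfrac{13}2(A_k^2+B_k^2).\tag{18}$$

This also holds for $k=0$. Moreover, $\Phi-\Phi^*\ge2\theta^2\|\cdot-\mathbf x^*\|_H^2$, so $V_0\le2E$ and

$$A_k^2\le\theta^2\|\mathbf x^k-\mathbf z^k\|_H^2\le V_k.\tag{19}$$

*Contraction.* Let $U_k=V_k+\frac12B_k^2+\sigma S_{k-1}$, so that $U_0\le3E$. Suppose that all iterations before $k$ are well defined and that $U_k\le3E$. By (18) and (19),

$$\theta r_{j,k}^2\le13U_k\le39E\le\theta R^2.$$

Lemmas 2 and 3 therefore apply to iteration $k$.

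The choice of scales gives $\rho_{j,k}^2\le4r_{j,k}^2+\rho_{j,k-1}^2/4$. With (18), this yields

$$S_k\le26(A_k^2+B_k^2)+\tfrac14S_{k-1}.\tag{20}$$

Sum (7) over the blocks with $\mathbf x=\mathbf x^*$, and use (8) with $\Lambda_*T(\varrho)=\sigma\varrho^2$. By (16) and $l_k\le\hat F$,

$$P_k(\mathbf z^{k+1})+2\theta\|\mathbf z^{k+1}-\mathbf x^*\|_H^2\le\Phi^*+2\theta(1-\theta)\|\mathbf z^k-\mathbf x^*\|_H^2+\frac{\sigma S_k}\theta.$$

Substituting this into (17) with $\mathbf z=\mathbf z^{k+1}$ gives

$$V_{k+1}+\tfrac12B_{k+1}^2\le(1-\theta)V_k-\tfrac14A_k^2+\sigma S_k.$$

Add $\sigma S_k$ to both sides, and apply (20) with $52\sigma=\frac14$. Then

$$U_{k+1}\le(1-\theta)V_k+\tfrac12\big(\tfrac12B_k^2+\sigma S_{k-1}\big)\le(1-\theta)U_k.$$

This closes the induction. Since $\Phi$ is $\mu$-strongly convex, (9) follows.

*Cost.* By Lemmas 2 and 3, each block makes at most $48b\ln(4000\Lambda_*^4)\le N$ queries per iteration, and the blocks are served simultaneously. Each query needs one average. Steps 1 and 2 add three averages and one multiplication by $W$, which is a fourth average if $W=J$. The start-up consists of $k_0-1$ iterations and one call of REFIT with $\Lambda=\Lambda_1\sqrt\Upsilon$. This gives the stated bounds. □

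### E. Proof of Theorem 2

*Proof.* We first bound the penalization error by the standard monotonicity argument. Let $\mathbf e=(I-J)\mathbf x^*$. Optimality in (2) gives $-\mathbf e/\epsilon\in\partial(f+g)(\mathbf x^*)$. Since $J\mathbf s^*=0$,

$$\mu\|\mathbf x^*-\hat{\mathbf x}^*\|^2\le\Big\langle-\frac{\mathbf e}\epsilon-\mathbf s^*,\ \mathbf x^*-\hat{\mathbf x}^*\Big\rangle=-\frac{\|\mathbf e\|^2}\epsilon-\langle\mathbf s^*,\mathbf e\rangle\le\frac\epsilon4\|\mathbf s^*\|^2.$$

Thus $\|\mathbf x^*-\hat{\mathbf x}^*\|\le\delta\|\mathbf s^*\|/(2\mu)$.

The choice of $k$ ensures $(1-\theta)^k\le\delta^4$. By (3) and (9),

$$\|\mathbf x^k-\mathbf x^*\|^2\le\frac{6E\delta^4}\mu\le3\delta^2\Big(\frac{\|\mathbf s^0\|^2}{\mu^2}+\|\mathbf x^0\|^2\Big).$$

The triangle inequality proves (10). The cost bounds follow from Theorem 1 and $\Upsilon\le1+\delta^{-2}$.

Since $\ln(1/\delta_\ell)\ge\ln(2m)$, run $\ell$ takes at most $G\ln(1/\delta_\ell)$ rounds, where $G=O(Db\log(2b)\sqrt\kappa)$. If run $\ell$ is the last one completed after $t$ rounds, then

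$$t\le G\sum_{l=0}^{\ell+1}\ln(1/\delta_l)\le4G\ln(1/\delta_\ell).$$

Hence $\delta_\ell\le\exp(-t/(4G))$, which proves (11). □

### F. Proof of Theorem 3

*Proof.* The notation introduced here is local to this proof. After dividing the objective by $\mu$ and renaming the $g_i$, the problem is to minimize $Q+g$, where

$$Q(\mathbf x)=\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2+\frac\tau2\|x_1-x_2\|^2,\qquad\tau=\frac1{2\mu\epsilon}\ge16q^2.$$

The value $\tau=\infty$ means the constraint $x_1=x_2$. We write $B(x,\varrho)$ for a closed ball. We repeatedly use that a proximal point is preserved when the function is replaced by a convex function agreeing with it near that point.

We construct the functions in stages, each of which answers $q-2$ calls. At the start of a stage, we have finite convex functions $g_1,g_2$, the minimizer $(o_1,o_2)$ of $Q+g$, and a radius $\varrho$, with two properties.

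1. On $B(o_i,\varrho)$, the function $g_i-50q^2\|\cdot-o_i\|^2$ is affine.
2. All earlier calls to $g_i$ were answered correctly for the current $g_i$, by points outside $B(o_i,\varrho)$.

Initially, $g_i=50q^2\|\cdot\|^2$, $o_i=0$, and $\varrho=1$.

To describe a stage, substitute $x_i\mapsto o_i+\varrho x_i$, subtract from $g_i$ its tangent at $o_i$, and divide by $\varrho^2$. By optimality, the removed linear terms cancel those of $Q$ on the feasible subspace. Calls and answers transform by known affine maps. We may thus assume that $o_i=0$, $\varrho=1$, and $g_i=50q^2\|\cdot\|^2$ on the unit ball.

*Inserting a chain.* Let $e_1,\dots,e_q$ be orthonormal vectors, to be chosen below. Let $\Pi_i$ be the orthogonal projector onto the span of the vectors $e_j-e_{j+1}$ with $1\le j<q$ and $j\equiv i\pmod2$. Put $\zeta=1/(20q)$ and

$$\phi_i(x)=1+\tfrac12\|x\|^2+16q^2\|\Pi_ix\|^2-\zeta\langle e_1,x\rangle,\qquad\tilde g_i=\max\{50q^2\|\cdot\|^2,\ \phi_i\}.$$

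On $B(0,2\zeta)$, we have $50q^2\|x\|^2\le\frac12<\phi_i(x)$. For $\|x\|\ge\frac12$, we have $\phi_i(x)\le(16q^2+5)\|x\|^2<50q^2\|x\|^2$. Define $g_i^+$ as $\tilde g_i$ on the unit ball and as $g_i$ outside it. This function is locally convex, hence convex.

*The new minimizer.* Let $(o_1^+,o_2^+)$ minimize $Q(\mathbf x)+\phi_1(x_1)+\phi_2(x_2)$, and suppose first that $\tau<\infty$. Both components lie in the span of the $e_j$. The coordinates $\pi_{ij}=\langle o_i^+,e_j\rangle$ minimize

$$\sum_{i,j}\pi_{ij}^2+\frac\tau2\sum_j(\pi_{1j}-\pi_{2j})^2+8q^2\sum_i\sum_{j<q,\ j\equiv i}(\pi_{ij}-\pi_{i,j+1})^2-\zeta(\pi_{11}+\pi_{21}).$$

The difference terms link the $2q$ coordinates in a path, with coefficients at least $8q^2$. Taking absolute values cannot increase the objective, so $\pi\ge0$.

Summing all stationarity equations gives $\sum_{i,j}\pi_{ij}=\zeta$. Summing those on one side of an edge shows that the difference across that edge is at most $2\zeta/(16q^2)$. All coordinates are therefore within $\zeta/(4q)$ of their mean $\zeta/(2q)$. Hence

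$$\|o_i^+\|\le\zeta,\qquad\langle o_i^+,e_q\rangle\ge\frac1{80q^2}.\tag{21}$$

Letting $\tau\to\infty$ gives (21) in the constrained case. Since $g_i^+=\phi_i$ near $o_i^+$, the pair $(o_1^+,o_2^+)$ minimizes $Q+g^+$.

*Answering the calls.* Choose $e_1$ arbitrarily. On receiving the $t$-th call of the stage, at the point $z_t$, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t,z_1,\dots,z_t$. After call $q-2$, choose $e_q$ orthogonal to all previous $e_j$, to all $z_t$, and to the first rows of the estimates held just before these calls. This is possible because $b\ge3q$.

For call $t$, addressed to $g_i$, let $\mathcal U=\operatorname{span}\{z_t,\Pi_iz_t,e_1,\Pi_ie_1\}$. The vectors $\Pi_iz_t$ and $\Pi_ie_1$ lie in $\operatorname{span}\{e_1,\dots,e_{t+1}\}$ and do not depend on later choices. The same independence holds for $\mathcal U$ and for the restriction of $\tilde g_i$ to it. Moreover, $\mathcal U\perp e_q$.

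The reflection through $\mathcal U$ commutes with $\Pi_i$ and fixes $z_t$ and $e_1$. By uniqueness, the proximal point $\tilde x$ of $\tilde g_i$ at $z_t$ lies in $\mathcal U$, and so it is already determined. There are two cases.

- If $\|\tilde x\|<1$, then $\tilde x$ is the proximal point of $g_i^+$.
- Otherwise, the proximal point of $g_i^+$ has norm at least one, since it would equal $\tilde x$ if it did not. It is then the proximal point of the old $g_i$.

In both cases, the answer and its function value are independent of later choices. By (21), every answer given for $g_i$ so far is at distance at least $1/(80q^2)$ from $o_i^+$.

*Restoring the two properties.* Let $r=1/(100q^2)$, let $\ell_i$ be the tangent of $\phi_i$ at $o_i^+$, and put

$$\psi(t)=\frac{r^2}8+\int_0^t\min\Big\{\frac sr,\frac r8\Big\}\,ds.$$

On $B(o_i^+,r)\subseteq B(0,2\zeta)$, replace $g_i^+$ by $\max\{\phi_i,\ \ell_i+\psi(\|\cdot-o_i^+\|)\}$.

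At distance $t\le r$ from $o_i^+$, we have $t^2/2\le\phi_i-\ell_i\le50q^2t^2$ and $\psi(t)\le r^2/4$. So nothing changes for $t\ge r/\sqrt2$. The function remains convex and all answers remain valid. For $t\le r^2/8$, the new function equals $\ell_i+r^2/8+50q^2t^2$. Its gradient at $o_i^+$ is unchanged, and so is the minimizer. Both properties now hold with the centers $o_i^+$ and the radius $r^2/8\ge(17q)^{-4}$.

*The limit.* Return to the original coordinates. Stage $\ell=0,1,\dots$ starts with the radius $\varrho_\ell=(r^2/8)^\ell$. It changes the functions by at most $2\varrho_\ell^2$, and only inside its balls, which are nested. The functions therefore converge uniformly to finite convex functions for which all answers are valid.

The stage minimizers converge to the minimizer $\mathbf x^*$ of the limit problem, whose rows lie in all the corresponding balls. In particular, $\|\mathbf x^*\|\le2\sqrt2\,\zeta\le1$.

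The estimate made after $k$ calls precedes a call of stage $\ell=\lfloor k/(q-2)\rfloor$. By (21) and the choice of $e_q$ in that stage,

$$\|\mathbf x^k-\mathbf x^*\|\ge\varrho_\ell\Big(\frac1{80q^2}-\frac{r^2}8\Big)\ge\varrho_{\ell+1}\ge(17q)^{-4(\ell+1)}.$$

This proves (12). □
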